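\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,enumerate,lmodern}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\rr}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\G}{\mathcal G}
\newcommand{\z}{\mathbf z}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Op}{Op}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title[Consensus-Based Optimization for Non-Convex Pareto Fronts]{Consensus-Based Optimization for Non-Convex Pareto Fronts: Condensation of Repelling Swarms}
\author{Claude}
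\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Weighted sums cannot reach the non-convex parts of a Pareto front. The multi-swarm Consensus-based Optimization method (MSCBO) of Klamroth, Stiglmayr and Totzeck reaches them in experiments by adding a repulsive penalty, although the penalty carries no information on dominance. We prove that this mechanism works for any number $p$ of objectives. First, with two small safeguards, the time-discrete method with $K$ finite swarms converges to the set of Nash equilibria of the penalized weighted sums. Second, if the range of the penalty is small but fixed and $K$ is large, then in every equilibrium a positive fraction of the swarms lies exactly on the Pareto front. On any compact regular part of the front, convex or not, these swarms are almost uniformly distributed. Their covering radius and their separation have the optimal order $K^{-1/(p-1)}$, whatever the weights. For analytic objectives the front is regular outside a set of dimension at most $p-2$, and we show that regularity cannot be dropped. Finally, we determine the order of the penalty strength that is needed to reach a given unsupported point, with the exact constant in the case of a common weight.
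\end{abstract}

\maketitle

\section{Introduction}

A decision maker who faces conflicting goals needs a finite list of optimal compromises that leaves out no relevant trade-off. We study this task for the problem
\begin{equation}\tag{MOP}\label{eq:MOP}
\min_{x\in\X} f(x)=(f_1(x),\dots,f_p(x)),\qquad p\ge2,
\end{equation}
where $\X\subset\rr^d$ is a compact box with non-empty interior and $f$ is continuous. Let $\Y=f(\X)$ be the \emph{outcome set}. An outcome $y$ is \emph{non-dominated} if no other outcome is componentwise less than or equal to $y$. Such outcomes form the \emph{Pareto front} $\Y_P\subset\partial\Y$, and $\X_P=f^{-1}(\Y_P)$ is the \emph{efficient set}. We write $n=p-1$ for the typical dimension of the front.

Let $\Lambda_0$ be the standard simplex in $\rr^p$. A point of the front is \emph{supported} if it minimizes a weighted sum $y\mapsto\lambda\cdot y$ over $\Y$ for some $\lambda\in\Lambda_0$. Points in a dent of the front are unsupported, so no choice or adaption of weights produces them, see \cite{Ehrgott}.

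Klamroth, Stiglmayr and Totzeck \cite{KST} proposed a way around this obstruction. They run $K$ swarms of Consensus-based Optimization (CBO, \cite{PTTM}) and penalize each swarm for being close to the others in the objective space. If $\z=(z^1,\dots,z^K)$ are the outcomes of the consensus points, swarm $k$ uses the cost
\begin{equation}\label{eq:cost}
J_k(y;\z)=\lambda^k\cdot y+\gamma\sum_{\ell\ne k}\e^{-|y-z^\ell|/r},\qquad y\in\Y,
\end{equation}
with weight $\lambda^k\in\Lambda_0$, strength $\gamma>0$ and range $r>0$. In their notation $\gamma=\beta R_c/\alpha$ and $r=r_c$. Their simulations show swarms that enter the dents and spread along the front without any dominance test. Their diversity theorem, however, concerns the unpenalized mean-field model for two objectives and a strictly convex front.

It is not clear that the penalty should work. The cost \eqref{eq:cost} is not monotone in $y$, so its minimizers need not be efficient. Moreover, the repulsion acts in all directions. If $\Y$ has positive volume, the measure that minimizes the repulsive energy tends to the uniform distribution on all of $\Y$ as $r\to0$ \cite{LR}. Points that evenly fill $\Y$ have spacing $K^{-1/p}$ and have no reason to lie on the front.

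The goal of this paper is to show that the swarms nevertheless resolve the front at the optimal order $K^{-1/(p-1)}$. The reason is a boundary layer. The swarms in the interior push a fixed fraction of all swarms \emph{exactly} onto $\partial\Y$, and an empty strip forms behind them. We call this \emph{condensation}. For the same kernel, Huntsman \cite{Huntsman} observed a populated boundary with a gap behind it in experiments with a different flow, and Dajani \cite{Dajani} studied the support of the minimizing measure on disks and three-dimensional balls. To our knowledge there is no earlier result of this kind for general outcome sets, and no earlier guarantee that penalized weighted sums recover a non-convex front.

In Section~\ref{sec:dynamics} we prove that the finite-particle algorithm approaches the equilibria of \eqref{eq:cost}. Section~\ref{sec:diverse} contains the main result, Theorem~\ref{thm:main}, which gives efficiency, uniformity and separation for all of these equilibria. In Section~\ref{sec:threshold} we find the penalty strength at which an unsupported point is first reached. Section~\ref{sec:comparison} compares the results with the guarantees known for other methods.

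\section{MSCBO with penalization of clusters}\label{sec:dynamics}

\subsection{Algorithm and equilibria}

We call $\z\in\Y^K$ an \emph{equilibrium} for the weights $\lambda=(\lambda^1,\dots,\lambda^K)$ if each $z^k$ minimizes $J_k(\cdot\,;\z)$ over $\Y$. The pairs $(\z,\lambda)$ with this property form a compact set $\mathcal E$. When a single $z^k$ moves, its cost changes by the same amount as
\[
\Phi(\z,\lambda)=\sum_k\lambda^k\cdot z^k+\gamma\sum_{k<\ell}\e^{-|z^k-z^\ell|/r}.
\]
The swarms therefore play a potential game \cite{MS}. Minimizers of $\Phi(\cdot,\lambda)$ are equilibria, but there may be many others.

At iteration $t$, swarm $k$ consists of particles $X_t^{k,1},\dots,X_t^{k,N_k}\in\X$ and a consensus point $v_t^k\in\X$ with outcome $z_t^k=f(v_t^k)$. Let $\Pi\colon\rr^d\to\X$ fold each coordinate into its interval by repeated reflection, and let $W_t^{k,j}$ be independent standard normal vectors. One iteration has three steps.
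\begin{enumerate}[(S1)]
\item Move all particles by
\[
X_{t+1}^{k,j}=\Pi\Bigl(X_t^{k,j}-\tau(X_t^{k,j}-v_t^k)+\sigma\sqrt{\tau|X_t^{k,j}-v_t^k|}\;W_t^{k,j}\Bigr).
\]
\item For $k=1,\dots,K$ in turn, let $J$ be the cost \eqref{eq:cost} with weight $\lambda_t^k$ and the latest outcomes of the other swarms, and compute
\[
\bar v=\frac{\sum_jX_{t+1}^{k,j}\,\e^{-\alpha J(f(X_{t+1}^{k,j}))}}{\sum_j\e^{-\alpha J(f(X_{t+1}^{k,j}))}}.
\]
For $\alpha=\infty$ let $\bar v$ be the first particle of least cost. Set $v_{t+1}^k=\bar v$ if $J(f(\bar v))\le J(z_t^k)$, and $v_{t+1}^k=v_t^k$ otherwise.
\item Choose $\lambda_{t+1}\in\Lambda_0^K$ by any measurable rule based on the history.
\end{enumerate}

\begin{remark}
This is Algorithm~3 of \cite{KST} with a general weight rule and two safeguards. First, we reflect at the boundary of the box. With the projection used in \cite{KST}, all particles can land on one vertex and stay there for ever. Second, a weighted mean is accepted only if it does not increase the cost, in the spirit of the greedy step in \cite{BHP1}. If $\alpha=\infty$ and $v_0^k$ is one of the particles, this test is always passed, since the particle at the consensus point does not move.
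\end{remark}

\subsection{Analysis of the interacting swarms}

We make the following assumption.
\begin{enumerate}[({A}1)]
\item It holds $N_k\ge2$, $\sigma>0$, $\tau\in(0,1]$ and $\alpha\in(0,\infty]$. The initial data are deterministic and the particles of each swarm are distinct. If $\alpha<\infty$, they also differ from $v_0^k$.
\end{enumerate}
Random initial data are covered by conditioning. In this section, constants may depend on the problem, the parameters and the initial data, but not on $t$ or on the weight rule. We first show that the square-root noise keeps the swarms from collapsing. Put $\xi_t^{k,j}=|X_t^{k,j}-v_t^k|$. Let $\xi_t^k=\min_j\xi_t^{k,j}$ if $\alpha<\infty$, and $\xi_t^k=\max_j\xi_t^{k,j}$ if $\alpha=\infty$.

\begin{lemma}\label{lem:collapse}
Let (A1) hold. Then $\mathbb E[(\xi_t^k)^{-1/2}]\le C$ for all $t$ and $k$.
\end{lemma}

\begin{proof}
Given the history, the particles move independently. A particle at distance $\xi>0$ from its consensus point has a new position $X'$ with density at most $C\xi^{-d/2}$. Splitting the integral at radius $\sqrt\xi$ gives
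\begin{equation}\label{eq:anti}
\mathbb E|X'-x|^{-1/2}\le C\xi^{-1/4}\qquad\text{for all }x\in\rr^d.
\end{equation}

Let $\alpha=\infty$ and $D_t=|X_t^{k,1}-X_t^{k,2}|$. One of the two particles has $\xi\ge D_t/2$. Conditioning on the new position of the other one, and using \eqref{eq:anti} and Jensen's inequality, we obtain
\begin{equation}\label{eq:rec}
\mathbb E[D_{t+1}^{-1/2}]\le C\,\mathbb E[D_t^{-1/2}]^{1/2}.
\end{equation}
These expectations are therefore bounded, and $\xi_t^k\ge D_t/2$.

Let $\alpha<\infty$ and $D_t=\xi_t^{k,j}$. Denote by $\bar v_{-j}$ the weighted mean in (S2) without particle $j$. The costs are bounded, so $|X_{t+1}^{k,j}-\bar v|\ge c|X_{t+1}^{k,j}-\bar v_{-j}|$. The function $J$ used by swarm $k$ does not depend on the new positions of this swarm. Hence $\bar v_{-j}$ is conditionally independent of $X_{t+1}^{k,j}$. Applying \eqref{eq:anti} with $x=v_t^k$ and $x=\bar v_{-j}$ gives \eqref{eq:rec} again. We conclude by summing over $j$.
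\end{proof}

\begin{theorem}[Convergence towards equilibria]\label{thm:dynamics}
Let (A1) hold. Put $d_t=\dist((\z_t,\lambda_t),\mathcal E)$ and $V_T=\sum_{t<T}|\lambda_{t+1}-\lambda_t|$. If $V_\infty<\infty$ almost surely, then $d_t\to0$ in probability. For an arbitrary weight rule and every $\eps>0$ it holds
\[
\frac1T\sum_{t<T}\mathbb P(d_t\ge\eps)\le\eps+C_\eps\frac{1+\mathbb E[V_T]}T.
\]
\end{theorem}

\begin{proof}
No update in (S2) increases $\Phi$. Thus $\Delta_t=\Phi(\z_t,\lambda_t)-\Phi(\z_{t+1},\lambda_t)\ge0$, and telescoping gives $\sum_{t<T}\Delta_t\le C(1+V_T)$.

By compactness there is $\theta>0$ such that, whenever $d_t\ge\eps$, some swarm $k$ can lower its cost by $3\theta$ by moving to some $x^*\in\X$. Choose $\delta>0$ such that no cost changes by more than $\theta$ when all decision vectors move by at most $\delta$. Next choose $\xi_0>0$ so small that two properties hold. A particle within $\xi_0$ of its consensus point lands within $\delta$ of it with probability at least $1/2$. Moreover, $\mathbb P(\min_k\xi_t^k<\xi_0)\le\eps$ for all $t$, which is possible by Lemma~\ref{lem:collapse}. For a particle at distance at least $\xi_0$, the density of the new position is bounded below on $\X$.

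Suppose that $d_t\ge\eps$ and $\min_k\xi_t^k\ge\xi_0$. Then the following event has conditional probability at least some $q=q(\eps)>0$. All particles of the swarms $\ell\ne k$ land within $\delta$ of $v_t^\ell$, and all particles of swarm $k$ with $\xi_t^{k,j}\ge\xi_0$ land within $\delta$ of $x^*$. On this event the other consensus points move by at most $\delta$. The candidate $\bar v$ of swarm $k$ lies within $\delta$ of $x^*$ if $\alpha<\infty$, and is at least as good as such a point if $\alpha=\infty$. Hence $\Delta_t\ge\theta$. This proves
\[
\mathbb P(d_t\ge\eps)\le\eps+\mathbb E[\Delta_t]/(q\theta).
\]
Summation gives the second claim. If $V_\infty<\infty$, the bounded variables $\Delta_t$ tend to zero almost surely. Then $\limsup_t\mathbb P(d_t\ge\eps)\le\eps$ for all $\eps>0$, which is the first claim.
\end{proof}

The first statement covers fixed weights and weights that are adapted with summable steps. The second covers weights that keep moving slowly, as they do under the rule of \cite{KST} with weak forces.

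\section{Diverse approximation of non-convex Pareto fronts}\label{sec:diverse}

We cannot control which equilibrium the algorithm approaches, nor where the weights end up. We therefore need a result on all equilibria for all weights.

We call $y\in\Y_P$ \emph{regular} if, in some neighborhood of $y$, the front is a $C^\infty$ hypersurface and $\Y$ is either one closed side of it or the hypersurface itself. In the first case $y$ is \emph{solid}, in the second case \emph{thin}. Our assumptions are the following.
\begin{enumerate}[({A}1)]\setcounter{enumi}{1}
\item $\Gamma\subset\Y_P$ is a compact set of regular points.
\item The range and the strength of the penalty satisfy $r\le\gamma$.
\end{enumerate}
No convexity, connectedness or uniqueness of minimizers is required. We discuss (A2) in Section~\ref{sec:examples}. The parameters of \cite{KST} give $r=\gamma=0.1$.

Let $\omega_q$ be the volume of the unit ball in $\rr^q$ and $c_q=\int_{\rr^q}\e^{-|z|}\dd z$. Lemma~\ref{lem:blowup} below provides constants $a_*,b>0$ that depend only on $p$. We set $a(y)=a_*$ at solid points and $a(y)=1/c_n$ at thin points. Finally, let
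\[
\Theta=1+\frac{\diam\Y}\gamma,\qquad \frac1{D_r}=\min_{\mu}\iint\e^{-|y-y'|/r}\dd\mu(y)\dd\mu(y'),
\]
where $\mu$ runs over the probability measures on $\Y$. The number $D_r$ is the maximum diversity of $\Y/r$ \cite{LR}. A partition into cubes of side $r$ shows that $D_r=O(r^{-p})$ as $r\to0$.

\begin{theorem}[Condensation on the Pareto front]\label{thm:main}
Let (A2) hold and $\delta\in(0,1)$. There are $r_0,M,C>0$, depending only on $\Y$, $\Gamma$ and $\delta$, with the following property. Let (A3) hold, $r\le r_0$ and $K\ge M\Theta D_r$, and put
\[
h=r\,(D_r/K)^{1/(p-1)}.
\]
Then $Ch\le br$, and every equilibrium $\z$, for any weights, satisfies:
\begin{enumerate}[(i)]
\item \emph{Efficiency.} If $y\in\Gamma$ and $|z^k-y|\le br$, then $z^k\in\Y_P$.
\item \emph{Uniformity.} If $y\in\Gamma$ and $Ch\le\rho\le br$, then
\[
1-\delta\le\frac{\#\{k\colon|z^k-y|\le\rho\}}{a(y)\,\omega_n\,(\rho/h)^n}\le1+\delta.
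\]
In particular, some non-dominated $z^k$ lies within $Ch$ of $y$.
\item \emph{Separation.} If $z^k=y\in\Gamma$, then $|z^\ell-y|\ge h/C$ for all $\ell\ne k$.
\item \emph{Global covering.} Every point of $\Y$, and hence of the entire front, lies within $C_pr$ of some $z^k$, where $C_p$ depends only on $p$.
\end{enumerate}
\end{theorem}

For fixed $r$, statement (ii) with $\rho=br$ shows that a fixed fraction of the $K$ swarms is exactly efficient. If $\Gamma$ has positive area, the order $h\sim K^{-1/(p-1)}$ cannot be improved by any method, because $K$ balls of radius $\rho$ cover only an area $O(K\rho^n)$ of $\Gamma$.

\begin{corollary}\label{cor:algorithm}
Let (A1) and the hypotheses of Theorem~\ref{thm:main} hold, and let $V_\infty<\infty$ almost surely. For every $\eps>0$ the probability of the following event tends to one as $t\to\infty$: for each $y\in\Gamma$ there is a swarm $k$ with
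\[
|f(v_t^k)-y|\le2Ch\qquad\text{and}\qquad\dist(v_t^k,\X_P)\le\eps.
\]
\end{corollary}

\begin{proof}
The components $z^k$ of equilibria that lie within $br$ of $\Gamma$ form a compact set $\Gamma'$, and $\Gamma'\subset\Y_P$ by (i). By compactness, $v$ is close to $f^{-1}(\Gamma')\subset\X_P$ if $f(v)$ is close enough to $\Gamma'$. Now combine (ii) with Theorem~\ref{thm:dynamics}.
\end{proof}

The proof of Theorem~\ref{thm:main} works on two scales. On the scale $r$ the outcome set looks like a half-space or a hyperplane. The limit problem there has only one solution, and this solution charges the boundary. That gives (i), but says nothing about holes of size between $h$ and $r$. To exclude them we iterate an energy estimate on the front over decreasing scales. Energy estimates take the place of a maximum principle throughout. We borrow three general ideas: conjugation with a slowly varying weight \cite{Agmon}, local energy estimates for free boundary problems \cite{ADS}, and induction on scales as used for Coulomb gases \cite{AS}.

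From now on $C$ and $c$ denote constants that may change from line to line. We write $G(z)=\e^{-|z|}$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and $\|\cdot\|_q$ is the norm of the Sobolev space $H^q$. The Fourier transform of $G$ on $\rr^q$ is $c_q\langle\xi\rangle^{-q-1}$, so $G$ is positive definite. Points of $\rr^p$ are written as $(x,t)\in\rr^n\times\rr$, and $B_\rho$ is the open ball of radius $\rho$ around $0$ in $\rr^n$.

\subsection{The equilibrium condition}

For an equilibrium $\z$ we define the \emph{potential} and the \emph{level function} by
\[
U(y)=\sum_{\ell=1}^K\e^{-|y-z^\ell|/r},\qquad g(y)=\max_k\bigl\{U(z^k)+\gamma^{-1}\lambda^k\cdot(z^k-y)\bigr\}.
\]
The function $g$ is $\gamma^{-1}$-Lipschitz. The inequality $J_k(y;\z)\ge J_k(z^k;\z)$ reads
\[
U(y)\ge U(z^k)+\gamma^{-1}\lambda^k\cdot(z^k-y)-\bigl(1-\e^{-|y-z^k|/r}\bigr).
\]
Under (A3) we thus have, for all $y\in\Y$ and all $k$,
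\begin{equation}\label{eq:nash}
U(y)\ge g(y)-1,\qquad U(z^k)\le g(z^k),\qquad U(y)\ge U(z^k)-\tfrac2r|y-z^k|.
\end{equation}
A ball of radius $r$ that contains $z^k$ contains at most $\e^2U(z^k)$ swarms. Covering $\rr^p$ by a lattice of such balls gives
\begin{equation}\label{eq:decay}
U(y)\le C\max_kU(z^k)\,\exp\Bigl(-\min_k\frac{|y-z^k|}{2r}\Bigr),\qquad y\in\rr^p,
\end{equation}
where $C$ depends only on $p$.

\begin{lemma}\label{lem:level}
Every equilibrium satisfies $|g-K/D_r|\le2\Theta$ on $\Y$.
\end{lemma}

\begin{proof}
Let $m=\min_\Y g-1$. Then $m\le g\le m+\Theta$ and $U\ge m$ on $\Y$. By the definition of $D_r$,
\[
K^2/D_r\le\sum_kU(z^k)\le K(m+\Theta),
\]
so $m\ge K/D_r-\Theta$. If $m>0$, we integrate $U\ge m$ against the measure that defines $D_r$. The Cauchy--Schwarz inequality for the kernel gives $m^2\le K(m+\Theta)/D_r$. Hence $m-\Theta\le m^2/(m+\Theta)\le K/D_r$.
\end{proof}

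\subsection{Condensation on a flat boundary}

\begin{lemma}\label{lem:unique}
For a closed set $H\subset\rr^p$ there is at most one non-negative Radon measure $\mu$ on $H$ with $G*\mu\ge1$ on $H$ and $G*\mu=1$ on $\supp\mu$.
\end{lemma}

\begin{proof}
Such a measure gives mass at most $\e^2$ to each unit ball. Let $\nu$ be the difference of two solutions $\mu,\mu'$, and let $u=G*\nu$. Then $u$ is bounded, $u\le0$ on $\supp\mu$ and $u\ge0$ on $\supp\mu'$. Thus $u\,\nu\le0$ as a measure.

Let $P(z)=(1+|z|^2)^p$ and $P_\theta(z)=P(\theta z)$ for $0<\theta\le1$. The measure $\tilde\nu=\nu/P_\theta$ is finite, so it belongs to $H^{-q}(\rr^p)$ with $q=(p+1)/2$. Expanding the polynomial $P_\theta$ around $z$ yields the finite sum
\[
\frac{u(z)}{P_\theta(z)}=(G*\tilde\nu)(z)+\sum_{\beta\ne0}\frac{\theta^{|\beta|}}{\beta!}\,\frac{\partial^\beta P}{P}(\theta z)\,(G_\beta*\tilde\nu)(z),\qquad G_\beta(z)=(-z)^\beta G(z).
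\]
We have $|\widehat{G_\beta}|=|\partial^\beta\widehat G|\le C\widehat G$, so $\|G_\beta*\tilde\nu\|_q\le C\|\tilde\nu\|_{-q}$. The functions $(\partial^\beta P/P)(\theta\,\cdot)$ and all their derivatives are bounded uniformly in $\theta$, so they are uniformly bounded multipliers on $H^q$. Therefore
\[
0\ge\int\frac u{P_\theta^2}\dd\nu=\int\frac u{P_\theta}\dd\tilde\nu\ge(c-C\theta)\|\tilde\nu\|_{-q}^2.
\]
For small $\theta$ this forces $\nu=0$.
\end{proof}

Consider a sequence of equilibria satisfying (A3), in which all data may depend on the index $i$. Take points $y_i\in\Y$ and orthogonal matrices $O_i$. We speak of a \emph{blow-up sequence} if $g_i(y_i)\to\infty$ and the sets $Y_i=O_i(\Y-y_i)/r_i$ converge in the sense of Kuratowski to one of
\[
H=\rr^p,\qquad H=\{t=0\},\qquad H=\{t\ge0\}.
\]
Let $\eps_i=1/g_i(y_i)$. Let $\mu_i$ put mass $\eps_i$ at each point $O_i(z^k-y_i)/r_i$, and let $u_i=G*\mu_i$. By \eqref{eq:nash} and (A3), all $z'\in Y_i$ and $z\in\supp\mu_i$ satisfy
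\begin{gather}
u_i(z')\ge1-\eps_i(1+|z'|),\qquad u_i(z)\le1+\eps_i|z|,\label{eq:obstacle}\\
u_i(z')\ge u_i(z)-2\eps_i|z'-z|.\label{eq:slope}
\end{gather}

\begin{lemma}\label{lem:blowup}
Along a blow-up sequence, $\mu_i$ converges vaguely to a measure $\mu_H$ that depends only on $H$, and $u_i\to u=G*\mu_H$ locally uniformly.
\begin{enumerate}[(a)]
\item If $H=\rr^p$, then $u\equiv1$. If $H=\{t=0\}$, then $\mu_H=c_n^{-1}\dd x\otimes\delta_0$.
\item There are $a_*,c_0>0$ and $b\in(0,\frac18]$, depending only on $p$, such that the following holds for $H=\{t\ge0\}$. In the strip $|t|\le2b$ we have $\mu_H=a_*\dd x\otimes\delta_0$, and for large $i$
\begin{equation}\label{eq:push}
u_i(x,t')-u_i(x,t)\ge c_0(t'-t)\qquad\text{for }|x|\le4,\ -2b\le t\le t'\le2b.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:obstacle}, the unit ball around $z$ has $\mu_i$-mass at most $C(1+\eps_i|z|)$. So every subsequence has a vaguely convergent subsequence. Along it the potentials converge locally uniformly, since $G$ is Lipschitz and decays exponentially. By \eqref{eq:obstacle} the limit solves the problem of Lemma~\ref{lem:unique}. Hence the whole sequence converges, and the limit is invariant under all translations that preserve $H$. This proves (a).

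In case (b) it follows that $\mu_H=\dd x\otimes\pi$ for a measure $\pi$ on $[0,\infty)$. The function $u$ depends only on $t$ and equals $G_1*\pi$, where $G_1(t)=\int_{\rr^n}G(x,t)\dd x$. Since $n\ge1$, dominated convergence shows that $G_1\in C^1(\rr)$. Its derivative decays exponentially, vanishes at $0$ and is positive on $(-\infty,0)$. Thus $u\in C^1(\rr)$.

The support of $\pi$ is unbounded because $u\ge1$ on $[0,\infty)$. Let $t_0$ be its smallest point. Then $u$ is strictly increasing on $(-\infty,t_0]$, so $u(0)\ge1=u(t_0)$ forces $t_0=0$. Moreover,
\[
u'(0)=\int G_1'(-t)\dd\pi(t)>0.
\]
Choose $b$ and $c_0$ such that $u'\ge3c_0$ on $[-3b,3b]$. Then $u>1$ on $(0,3b]$, so $\pi$ vanishes there. Hence $0$ is an isolated point of $\supp\pi$, and $a_*=\pi(\{0\})>0$.

Along any line parametrized by arc length, the distance $\phi$ to a given point is convex and $1$-Lipschitz. Thus $(\e^{-\phi})''=(\phi'^2-\phi'')\e^{-\phi}\le\e^{-\phi}$ in the sense of distributions. Summing over the swarms, we obtain
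\begin{equation}\label{eq:semiconcave}
u_i''\le u_i\le C\qquad\text{along every segment in a fixed bounded set.}
\end{equation}
For $|x|\le4$, $|t|\le2b$ and fixed $\theta\in(0,b]$, the right derivative of $u_i$ in $t$ is therefore at least
\[
\frac{u_i(x,t+\theta)-u_i(x,t)}\theta-C\theta\ge3c_0-o(1)-C\theta.
\]
Taking $C\theta\le c_0$ gives \eqref{eq:push}.
\end{proof}

\subsection{Passing to small scales}

We now work on $\rr^n$ and put $s=p/2$. Since $s>n/2$, functions in $H^s$ are bounded and continuous, and finite measures belong to $H^{-s}$. Convolution with $G$ on $\rr^n$ is denoted by $S$. Its inverse is
\[
A=c_n^{-1}(1-\Delta)^s.
\]
Let $\Op^m$ be the space of pseudodifferential operators whose symbols satisfy $|\partial_x^\beta\partial_\xi^{\beta'}\varsigma(x,\xi)|\le C_{\beta\beta'}\langle\xi\rangle^{m-|\beta'|}$, with the topology given by the best constants. We use three standard facts, see \cite[Section~18.1]{Hormander} and \cite[Chapter~VI]{Stein}.
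\begin{enumerate}[(P1)]
\item Composition is continuous from $\Op^m\times\Op^{m'}$ to $\Op^{m+m'}$. If the operator with the product symbol is subtracted, it is continuous into $\Op^{m+m'-1}$.
\item $\Op^m$ embeds continuously into the bounded operators $H^q\to H^{q-m}$.
\item Off the diagonal, the kernel of an operator in $\Op^p$ is bounded by $C|x-x'|^{-n-p}$, uniformly on bounded subsets of $\Op^p$.
\end{enumerate}

\begin{lemma}\label{lem:operator}
Let $\psi_i\in C_c^\infty(B_6)$ tend to zero with all derivatives, and let $\Psi_i(x)=(x,\psi_i(x))$. Let $S_i$ be the integral operator with kernel $\G_i(x,x')=G(\Psi_i(x)-\Psi_i(x'))$. Then $S_i\to S$ in $\Op^{-p}$. For large $i$ there are real operators $A_i$ with $A_i\to A$ in $\Op^p$ and $I-A_iS_i\to0$ in $\Op^{-p}$.
\end{lemma}

\begin{proof}
We have
\[
\G_i(x,x-\zeta)=\exp\Bigl(-|\zeta|\sqrt{1+q_i^2}\Bigr),\qquad q_i(x,\zeta)=\frac\zeta{|\zeta|}\cdot\int_0^1\nabla\psi_i(x-\theta\zeta)\dd\theta.
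\]
Since $|\partial_x^\beta\partial_\zeta^{\beta'}q_i|\le o(1)(1+|\zeta|^{-|\beta'|})$, the chain rule gives
\[
\bigl|\partial_x^\beta\partial_\zeta^{\beta'}\bigl(\G_i(x,x-\zeta)-\e^{-|\zeta|}\bigr)\bigr|\le o(1)\,|\zeta|^{1-|\beta'|}\e^{-|\zeta|/2}.
\]
The symbol of $S_i-S$ is the Fourier transform in $\zeta$ of this difference. We split it by a smooth dyadic partition of unity. The part with $|\zeta|\gtrsim1$ tends to zero in every symbol class. For the part with $|\zeta|\sim2^{-l}$, $l\ge0$, integration by parts bounds the derivative $\partial_x^\beta\partial_\xi^{\beta'}$ of the transform by
\[
o(1)\,2^{-l(p+|\beta'|)}(1+2^{-l}|\xi|)^{-p-|\beta'|-1}.
\]
The sum over $l$ is at most $o(1)\langle\xi\rangle^{-p-|\beta'|}$, which proves the first claim.

For large $i$, let $Q_i$ be the operator whose symbol is the reciprocal of that of $S_i$. It is real, and $Q_i\to A$ in $\Op^p$. By (P1), $R_i=I-Q_iS_i\to I-AS=0$ in $\Op^{-1}$. Now $A_i=(I+R_i+\dots+R_i^{p-1})Q_i$ tends to $A$ and satisfies $I-A_iS_i=R_i^p$.
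\end{proof}

The next lemma turns closeness to the uniform distribution on the unit scale into closeness on all scales above $\eps_i^{1/n}$. For a measure $\nu$ on $\rr^n$ we write $\nu^\rho(E)=\rho^{-n}\nu(\rho E)$.

\begin{lemma}\label{lem:scales}
Let $a>0$ and $0<\eps_i\to0$. Let $A_i\to A$ in $\Op^p$ and $w_i\to0$ in $H^s$ be real. Suppose that $A_iw_i=\nu_i-a_i$, where the $\nu_i\ge0$ are finite measures and the functions $a_i\in L^2$ tend to $a$ uniformly on $B_1$. Suppose further that
\begin{equation}\label{eq:compl}
w_i(x)\ge-4\eps_i|x|\ \text{ on }B_1,\qquad w_i(x)\le4\eps_i|x|\ \text{ on }B_1\cap\supp\nu_i.
\end{equation}
Then there are $c_*,C>0$ and $\delta_i\to0$ such that the following holds for large $i$. If $\rho=4^{-j}$ with $j\ge1$ and $\eps_i\rho^{-n}\le c_*$, then
\begin{gather}
\Bigl|\int\varphi\dd\nu_i^\rho-a\int\varphi\dd x\Bigr|\le C\|\varphi\|_s\,(\delta_i+\eps_i\rho^{-n})^{1/2}\quad\text{for all }\varphi\in C_c^\infty(B_1),\label{eq:law}\\
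\int_{B_{\rho/2}}|w_i|\dd x\le C\rho^{n+p}.\label{eq:L1}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Rescaling.} Let $T_\rho\varphi=\varphi(\rho\,\cdot)$, $w^\rho=\rho^{-p}T_\rho w_i$ and $A_i^\rho=\rho^pT_\rho A_iT_\rho^{-1}$. Then $A_i^\rho w^\rho=\nu_i^\rho-T_\rho a_i$. The same rescaling turns $A$ into $A^\rho=c_n^{-1}(\rho^2-\Delta)^s$. By (P2),
\[
|\langle(A_i-A)\varphi,\varphi'\rangle|\le o(1)\,\langle A\varphi,\varphi\rangle^{1/2}\langle A\varphi',\varphi'\rangle^{1/2}.
\]
This inequality and the kernel bound (P3) are invariant under the rescaling. In particular, there are $\delta_i\to0$ such that
\begin{equation}\label{eq:close}
|\langle(A_i^\rho-A^\rho)\varphi,\varphi'\rangle|\le\delta_i\|\varphi\|_s\|\varphi'\|_s\qquad\text{for all }\rho\le1.
\end{equation}
Fix $\eta\in C_c^\infty(B_1)$ with $0\le\eta\le1$ and $\eta=1$ on $B_{1/2}$. For $j\ge0$ define
\[
E_j=\|\eta w^{4^{-j}}\|_s^2+\int\eta^2|w^{4^{-j}}|\dd x,\qquad \Sigma_j=\sup|w_i|+\sum_{l=0}^jE_l.
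\]
Note that $\Sigma_0\to0$ as $i\to\infty$. We claim that there are $\bar\delta\in(0,1]$ and $C_1$ such that, for large $i$ and all $j\ge0$,
\begin{equation}\label{eq:step}
\Sigma_j\le\bar\delta\quad\Longrightarrow\quad E_{j+1}\le\tfrac12E_j+C_1\eps_i4^{(j+1)n}.
\end{equation}

\emph{Near and far part.} Assume $\Sigma_j\le1$, and put $\rho=4^{-j-1}$, $w=w^\rho$ and $\eps=\eps_i\rho^{-n}$. Split $w=w_{\rm in}+w_{\rm out}$ with $w_{\rm in}=\eta(\cdot/4)w$. As $w_{\rm in}=4^p(\eta w^{4\rho})(\cdot/4)$, we have
\begin{equation}\label{eq:near}
\|w_{\rm in}\|_s^2+\int_{B_1}|w|\dd x\le CE_j.
\end{equation}
The function $w_{\rm out}$ vanishes on $B_2$. By (P3), on $B_1$ it holds
\begin{equation}\label{eq:far}
|A_i^\rho w_{\rm out}|\le C\int_{|x|\ge2}\frac{|w(x)|}{|x|^{n+p}}\dd x=C\int_{|x|\ge2\rho}\frac{|w_i(x)|}{|x|^{n+p}}\dd x\le C\Sigma_j.
\end{equation}
Indeed, the annulus $4^{-l-1}/2\le|x|\le4^{-l}/2$ contributes at most $CE_l$, and the region $|x|\ge1/2$ at most $C\sup|w_i|$. It follows that
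\begin{equation}\label{eq:test}
\Bigl|\int\varphi\dd\nu_i^\rho-\int\varphi\,T_\rho a_i\dd x\Bigr|\le C\|\varphi\|_s\,\Sigma_j^{1/2}\qquad\text{for }\varphi\in C_c^\infty(B_1).
\end{equation}
In particular, $\int\eta^2\dd\nu_i^\rho\le C$.

\emph{Energy estimate.} We test the equation with $\eta^2w$. By \eqref{eq:compl}, $w\le4\eps$ on $B_1\cap\supp\nu_i^\rho$ and $w\ge|w|-8\eps$ on $B_1$. For large $i$ we have $a/2\le a_i\le2a$ on $B_1$, and so
\begin{equation}\label{eq:upper}
\langle A_i^\rho w,\eta^2w\rangle\le C\eps-\frac a2\int\eta^2|w|\dd x.
\end{equation}
On the other hand, $\eta w=\eta w_{\rm in}$. Hence \eqref{eq:close}, \eqref{eq:near} and \eqref{eq:far} give
\begin{multline}\label{eq:lower}
\langle A_i^\rho w,\eta^2w\rangle\ge\langle A^\rho(\eta w),\eta w\rangle+\langle[\eta,A^\rho]w_{\rm in},\eta w\rangle\\-C\delta_iE_j-C\Sigma_j\int\eta^2|w|\dd x.
\end{multline}
The first term is at least $c\|\eta w\|_s^2$, by the Poincar\'e inequality for functions supported in $B_1$. For the second term we use $s\ge1$ and the mean value theorem to obtain, uniformly in $\rho\le1$,
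\[
\bigl|(\rho^2+|\xi|^2)^s-(\rho^2+|\xi'|^2)^s\bigr|\le C\langle\xi-\xi'\rangle^{p}\langle\xi\rangle^{s-1}\langle\xi'\rangle^{s}.
\]
Since $\widehat\eta$ decays rapidly, Young's inequality bounds the modulus of the second term by $C\|w_{\rm in}\|_s\|\eta w\|_{s-1}$. For every $\theta>0$, Ehrling's lemma gives $\|\eta w\|_{s-1}\le\theta\|\eta w\|_s+C_\theta\|\eta w\|_{L^1}$. By \eqref{eq:near} the second term is thus at most $C\theta E_j+C_\theta E_j^{3/2}$ in modulus. Combining \eqref{eq:upper} and \eqref{eq:lower}, we arrive at
\[
c\|\eta w\|_s^2+\Bigl(\frac a2-C\Sigma_j\Bigr)\int\eta^2|w|\dd x\le\bigl(C\delta_i+C\theta+C_\theta E_j^{1/2}\bigr)E_j+C\eps.
\]
We choose first $\theta$ small, then $\bar\delta$ small, and then $i$ large. This proves \eqref{eq:step}.

\emph{Iteration.} If $\Sigma_j\le\bar\delta$, we may sum the conclusion of \eqref{eq:step} over the indices $0,\dots,j$. This yields
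\[
\Sigma_{j+1}\le2\Sigma_0+4C_1\eps_i4^{(j+1)n}.
\]
Let $c_*=\bar\delta/(8C_1)$, and let $i$ be so large that $\Sigma_0\le\bar\delta/4$. By induction, $\Sigma_j\le2\Sigma_0+4C_1\eps_i4^{jn}\le\bar\delta$ as long as $\eps_i4^{jn}\le c_*$. This contains \eqref{eq:L1}. Estimate \eqref{eq:law} follows from \eqref{eq:test} after adding $\Sigma_0+\sup_{B_1}|a_i-a|$ to $\delta_i$.
\end{proof}

\subsection{Proof of the main theorem}

We first prove a local version, which is needed again in Section~\ref{sec:threshold}.

\begin{proposition}\label{prop:local}
Let (A2) hold and $\delta\in(0,1)$. There are $r_0,M,C>0$, depending only on $\Y$, $\Gamma$ and $\delta$, with the following property. Consider any equilibrium with $r\le\min\{r_0,\gamma\}$ and any $y\in\Gamma$ with $g(y)\ge M$. Then statements (i)--(iii) of Theorem~\ref{thm:main} hold at $y$, with $h$ replaced by $h(y)=r\,g(y)^{-1/n}$.
\end{proposition}

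\begin{proof}
Suppose that the claim fails for $(r_0,M,C)=(1/i,i,i)$ at a point $y_i$, for every $i$. We may assume that $y_i\to y\in\Gamma$. Then $a(y_i)=a(y)\eqqcolon a$ for large $i$. Choose $O_i$ such that the tangent space of the front at $y_i$ becomes $\{t=0\}$ and, in the solid case, $\Y$ lies above the front. In any bounded set, the rescaled front is for large $i$ the graph of a function $\psi_i$ with $\psi_i(0)=0$, and $\psi_i\to0$ with all derivatives. There $Y_i$ is the epigraph or the graph of $\psi_i$. So we have a blow-up sequence. We multiply $\psi_i$ by a fixed cutoff in $C_c^\infty(B_6)$ that equals one on $B_5$, and use the notation of Lemma~\ref{lem:operator}. For large $i$ the map $\Psi_i$ is $2$-Lipschitz. We show that (i)--(iii) hold for large $i$, which is a contradiction.

\emph{Step 1: Efficiency.} Let $z=(x,t)\in\supp\mu_i$ with $|x|\le4$ and $|t|\le2b$. In the solid case, \eqref{eq:push} and \eqref{eq:slope} with $z'=\Psi_i(x)$ give
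\[
c_0(t-\psi_i(x))\le u_i(z)-u_i(z')\le2\eps_i(t-\psi_i(x)).
\]
Hence $t=\psi_i(x)$ for large $i$. In the thin case this holds trivially. So all these swarms lie on the front, which proves (i).

\emph{Step 2: The equation on the front.} Fix smooth cutoffs with values in $[0,1]$ as follows. Let $\chi\in C_c^\infty(B_4)$ equal one on $B_3$, let $\chi_1\in C_c^\infty(B_2)$ equal one on $B_1$, and let $\chi_0\in C_c^\infty(-2b,2b)$ equal one on $[-b,b]$. By Step~1, the measure $\chi(x)\chi_0(t)\mu_i$ is the image under $\Psi_i$ of a measure $\nu_i$ on $B_4$. By Lemma~\ref{lem:blowup}, $\nu_i\to a\chi\dd x$ weakly. Dominated convergence for the Fourier transforms shows that the convergence also holds in $H^{-s}$.

The remaining measure $(1-\chi\chi_0)\mu_i$ vanishes on $B_3\times(-b,b)$. Its potential therefore converges with all derivatives, locally uniformly in this set. Thus
\[
u_i\circ\Psi_i=S_i\nu_i+F_i\quad\text{on }B_2,
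\]
where $F_i$ converges uniformly with all derivatives to a function $F$. Since $u=1$ on $\{t=0\}$, we have $S(a\chi)+F=1$ on $B_2$. Define
\begin{align*}
\theta_i&=\min_{|x|\le1}\bigl\{u_i(\Psi_i(x))+4\eps_i|x|\bigr\},\\
w_i&=S_i\nu_i-S(a\chi)+\chi_1(F_i-F+1-\theta_i).
\end{align*}
Then $\theta_i\to1$, $w_i\to0$ in $H^s$, and $w_i=u_i\circ\Psi_i-\theta_i$ on $B_1$. The first inequality in \eqref{eq:compl} holds by the definition of $\theta_i$. If $x'$ attains the minimum and $x\in B_1\cap\supp\nu_i$, then \eqref{eq:slope} gives
\[
u_i(\Psi_i(x))\le u_i(\Psi_i(x'))+4\eps_i|x-x'|\le\theta_i+4\eps_i|x|.
\]
This is the second inequality. Finally, $A_iw_i=\nu_i-a_i$ with
\[
a_i=(I-A_iS_i)\nu_i+A_iS(a\chi)-A_i\bigl(\chi_1(F_i-F+1-\theta_i)\bigr).
\]
By Lemma~\ref{lem:operator} and (P2), $a_i\to a\chi$ in $H^s$, and hence uniformly. So Lemma~\ref{lem:scales} applies.

\emph{Step 3: Uniformity.} After rescaling, the radii in (ii) satisfy $i\eps_i^{1/n}\le\rho_i\le b$. Take any such sequence, and let $\rho_i'$ be the power of $1/4$ with $\rho_i/\rho_i'\in(\frac18,\frac12]$. By \eqref{eq:law}, $\nu_i^{\rho_i'}\to a\dd x$ vaguely in $B_1$. The ball of radius $\rho_i$ around $0$ in $\rr^p$ meets the graph above a set that lies between $B_{(1-o(1))\rho_i}$ and $\overline B_{\rho_i}$. As each swarm has mass $\eps_i$, this ball contains $(1+o(1))\,a\,\omega_n\rho_i^n/\eps_i$ swarms. This proves (ii).

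\emph{Step 4: Separation.} Suppose that swarm $k$ sits at $y_i$, that is, at the origin. Let $\rho$ be the smallest power of $1/4$ with $\eps_i\rho^{-n}\le c_*$, so that $c\rho^n\le\eps_i\le C\rho^n$. By \eqref{eq:law} and the bound on the total mass, $\nu_i(B_R)\le CR^n$ for all $R\ge\rho$. On $B_{\rho/2}$ consider
\[
Q(x)=w_i(x)-\int_{B_\rho}\bigl(\G_i(x,x')-1\bigr)\dd\nu_i(x').
\]
The integral is $O(\rho^{n+1})=O(\rho^p)$. So by \eqref{eq:L1} the mean of $|Q|$ over $B_{\rho/2}$ is at most $C\rho^p$. Up to a constant, $Q$ is the sum of $F_i$ and the potential of the part of $\nu_i$ outside $B_\rho$. Hence
\[
|\nabla^{p+1}Q|\le C+C\int_{|x'|\ge\rho}|x'|^{-p}\dd\nu_i(x')\le C/\rho\qquad\text{on }B_{\rho/2}.
\]
The Taylor polynomial of $Q$ of degree $p$ at $0$ differs from $Q$ by $O(\rho^p)$, so its mean modulus is also $O(\rho^p)$. By the equivalence of norms on polynomials and Taylor's formula, $|\nabla^2Q|\le C\rho^{p-2}$ on $B_{\rho/2}$.

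Up to a positive factor and an additive constant, the cost of swarm $k$ at $\Psi_i(x)$ is
\[
j(x)=Q(x)+\int_{B_\rho}\G_i(x,x')\dd(\nu_i-\eps_i\delta_0)(x')+\eps_i\frac{r_i}{\gamma_i}\,O_i\lambda^k\cdot\Psi_i(x).
\]
It is minimal at $x=0$. For $|\zeta|<\rho/2$ write $\Delta_\zeta\varphi=\varphi(\zeta)+\varphi(-\zeta)-2\varphi(0)$. Given $x'$, let $d_\pm=|\Psi_i(\pm\zeta)-\Psi_i(x')|$ and $d_0=|\Psi_i(x')|$. Taylor's formula gives
\[
\Delta_\zeta\G_i(\cdot,x')\le-\e^{-d_0}(d_++d_--2d_0)+C|\zeta|^2.
\]
By the triangle inequality, $d_++d_-\ge2d_0-|\Psi_i(\zeta)+\Psi_i(-\zeta)|\ge2d_0-C|\zeta|^2$, and also $d_++d_-\ge2|\zeta|$. Thus $\Delta_\zeta\G_i(\cdot,x')\le C|\zeta|^2$ for all $x'$. If $d_0\le|\zeta|/2$, the bound improves to $C|\zeta|^2-|\zeta|/2$. Consequently, if another swarm lies within $|\zeta|/2$ of the origin, then
\[
0\le\Delta_\zeta j\le C(\rho^{p-2}+\rho^n+\eps_i)|\zeta|^2-\tfrac12\eps_i|\zeta|\le\rho^{p-2}|\zeta|\,(C|\zeta|-c\rho).
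\]
This is false for $|\zeta|=c\rho/(2C)$. Hence all other swarms keep a distance of at least $c'\eps_i^{1/n}$ from the origin, with $c'>0$ independent of $i$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:level} and $K/D_r\ge M\Theta$, the ratio of $g$ and $K/D_r$ lies in $[1-2/M,1+2/M]$ on $\Y$. We apply Proposition~\ref{prop:local} with $\delta/2$, double $C$, and then enlarge $M$. This gives (i)--(iii) and $Ch\le br$. For $M\ge6$, \eqref{eq:nash} yields $U\ge K/(2D_r)$ on $\Y$ and $U(z^k)\le2K/D_r$. Now (iv) follows from \eqref{eq:decay}.
\end{proof}

\subsection{Examples for (A2)}\label{sec:examples}

Suppose that $f$ is real analytic near $\X$ or semialgebraic, or more generally that its graph is subanalytic. This includes all four test problems of \cite{KST}. Then \emph{the non-regular points of $\Y_P$ form a set of dimension at most $p-2$}. For two objectives there are only finitely many of them.

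Indeed, $\Y$ and $\Y_P$ are globally subanalytic. By \cite{vdDM} there is a partition of $\rr^p$ into finitely many connected analytic submanifolds, called strata, such that both sets are unions of strata and the frontier of each stratum is a union of strata of lower dimension. Since $\Y_P\subset\partial\Y$, the front contains no open stratum. A point of an $n$-dimensional stratum in $\Y_P$ has a neighborhood that meets, besides this stratum, only open strata. Locally each of the two sides is therefore contained in $\Y$ or disjoint from it, and at most one is contained in it. So the point is regular.

For the test problem \textsf{Dent} of \cite{KST}, the outcome set is bounded from below by the curve
\[
f_1+f_2=1+\sqrt{1+q^2}+1.7\,\e^{-q^2},\qquad q=f_1-f_2\in[-4,4].
\]
The derivative of the right-hand side has modulus less than one, so this curve is the front. All its points except the two ends are regular and solid. Theorem~\ref{thm:main} thus covers the whole dent.

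Regularity cannot be dropped. Consider the wedge $\{(x,t)\colon t\ge-\vartheta|x_1|\}$ in orthonormal coordinates whose $t$-axis has direction $(1,\dots,1)$. For small $\vartheta>0$ its boundary is non-dominated. It models a kink at which two branches of the front cross.

\begin{proposition}\label{prop:kink}
There are $\vartheta_0,c>0$, depending only on $p$, with the following property. Let (A3) hold and $0<\vartheta\le\vartheta_0$. Suppose that within distance $r/\vartheta$ of $y$ the set $\Y$ agrees with this wedge, with the origin at $y$. Then no equilibrium with $g(y)\ge\vartheta^{-2}$ has a swarm within $c\vartheta r$ of $y$.
\end{proposition}

\begin{proof}
Otherwise there is a blow-up sequence with $H=\{t\ge0\}$, $\vartheta_i\to0$ and $\eps_i\le\vartheta_i^2$, and there are points $z_i\in\supp\mu_i$ with $|z_i|=o(\vartheta_i)$. Let $e_1,e_p$ be the unit vectors of the $x_1$-axis and the $t$-axis. For fixed $\theta>0$ put $\rho=\theta\vartheta_i$ and $z'=z_i-\frac12\vartheta_i\rho\,e_p$. For large $i$ both points $z'\pm\rho e_1$ belong to $Y_i$. By \eqref{eq:slope}, \eqref{eq:semiconcave} and \eqref{eq:push},
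\[
-8\eps_i\rho\le u_i(z'+\rho e_1)+u_i(z'-\rho e_1)-2u_i(z_i)\le C\rho^2-c_0\vartheta_i\rho.
\]
This is false for $\theta=c_0/(2C)$ and large $i$.
\end{proof}

By Lemma~\ref{lem:level} this hole persists for all large $K$. So the order $r$ in Theorem~\ref{thm:main}(iv) is sharp, and such a kink can be resolved only by decreasing the range.

\section{Choice of the penalization strength}\label{sec:threshold}

In Theorem~\ref{thm:main} the penalty outweighs the weighted sums. We now ask how weak it may be if a given point $y$ of the front is still to be reached. Let all weights belong to a compact set $L\subset\Lambda_0$, and define
\[
\kappa_-(y)=\min_{\lambda\in L}\int_\Y\bigl(\lambda\cdot(y-z)\bigr)_+\dd z,\qquad\kappa_+(y)=\int_\Y\max_{\lambda\in L}\bigl(\lambda\cdot(y-z)\bigr)_+\dd z.
\]
If $\Y$ is the closure of its interior, then $\kappa_-(y)=0$ exactly when $y$ is supported by a weight in $L$. Thus $\kappa_-$ measures how deep $y$ lies in a dent.

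\begin{theorem}[Threshold for unsupported points]\label{thm:threshold}
Let $\partial\Y$ have Lebesgue measure zero, and let $y$ be a solid regular point. Consider a sequence of equilibria with weights in $L$ such that
\[
r_i\le\gamma_i\to0\qquad\text{and}\qquad c_p\,\gamma_iK_ir_i^p\to\kappa\in(0,\infty).
\]
\begin{enumerate}[(i)]
\item If $\kappa<\kappa_-(y)$, then a fixed neighborhood of $y$ contains no swarm for large $i$.
\item If $\kappa>\kappa_+(y)$, then for large $i$ there is $z^k\in\Y_P$ with $|z^k-y|\le Cr_i\gamma_i^{1/n}$.
\item The fraction of swarms that lie in $\Y_P$ tends to zero.
\end{enumerate}
If all swarms have the same weight, then $\kappa_-=\kappa_+$ for $L=\{\lambda\}$, and the threshold is exact.
\end{theorem}

\begin{proof}
The functions $\phi_i=\gamma_ig_i$ are $1$-Lipschitz. By \eqref{eq:nash} they are positive at every $z^k$, and
\[
\int_\Y(\phi_i-\gamma_i)\dd z\le\int_{\rr^p}\gamma_iU_i\dd z=c_p\gamma_iK_ir_i^p\to\kappa.
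\]
As $\Y$ has positive volume, the $\phi_i$ are uniformly bounded on $\Y$. It therefore suffices to prove the claims along subsequences on which $\phi_i\to\phi$ locally uniformly.

We determine the limit of $\gamma_iU_i$. At an interior point $z$ of $\Y$ with $\phi(z)>0$ we have a blow-up sequence with $H=\rr^p$. Lemma~\ref{lem:blowup}(a) gives $U_i(z)/g_i(z)\to1$, that is, $\gamma_iU_i(z)\to\phi(z)$. If $\phi(z)<0$ or $z\notin\Y$, a neighborhood of $z$ is eventually free of swarms, and $\gamma_iU_i(z)\to0$ by \eqref{eq:decay}. The remaining points form a null set, because $\phi(z+t(1,\dots,1))=\phi(z)-t$. Moreover, \eqref{eq:decay} provides an integrable majorant. Thus $\gamma_iU_i\to\phi_+\mathbf 1_\Y$ in $L^1(\rr^p)$, and
\begin{equation}\label{eq:mass}
\int_\Y\phi_+\dd z=\kappa.
\end{equation}
The function $U_i/(c_pK_ir_i^p)$ is the empirical measure of the swarms, smoothed by an approximate identity. Hence the empirical measures converge weakly to $\kappa^{-1}\phi_+\mathbf 1_\Y\dd z$. Since $\Y_P$ lies in the closed null set $\partial\Y$, we obtain (iii).

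By the definition of $g_i$ and the compactness of $L$, there is $\bar\lambda\in L$ such that
\[
\bar\lambda\cdot(y-z)\le\phi(z)-\phi(y)\le\max_{\lambda\in L}\lambda\cdot(y-z)\qquad\text{for all }z.
\]
By \eqref{eq:mass}, $\phi(y)\ge0$ implies $\kappa\ge\kappa_-(y)$, and $\phi(y)\le0$ implies $\kappa\le\kappa_+(y)$. In case (i) we thus have $\phi(y)<0$, and the claim follows because $\phi_i(z^k)>0$. In case (ii) we have $\phi(y)>0$, so $g_i(y)\ge c/\gamma_i\to\infty$. The claim follows from Proposition~\ref{prop:local} with $\Gamma=\{y\}$.
\end{proof}

\begin{remark}
The proof shows that the swarms fill the region $\Y\cap\{\phi>0\}$, as water fills a basin. The limit is a Cournot--Nash equilibrium with congestion in the sense of \cite{BC}. A dent is reached when the level rises above it, and by then most swarms are dominated. This agrees with the large share of dominated individuals that \cite{KST} report for \textsf{Dent}, and it explains why a final removal of dominated points is needed. It also shows that $r$ should be kept fixed as $K$ grows if a fixed fraction of the swarms is to be efficient.
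\end{remark}

\section{Comparison to other population-based algorithms}\label{sec:comparison}

The single-swarm methods of Borghi, Herty and Pareschi \cite{BHP1,BHP2} reach non-convex parts by Chebyshev scalarization. The convergence theorem in \cite{BHP2} holds in the mean-field limit and assumes that each subproblem has a unique minimizer that depends smoothly on the weight. Diversity is analyzed there for two objectives and a linear front. Chenchene, Huang and Qiu \cite{CHQ} prove mean-field convergence of CBO for games with a unique equilibrium and unique best responses that have a small Lipschitz constant. Such hypotheses are not available for \eqref{eq:cost}. For instance, two swarms with equal weights can be exchanged in any equilibrium.

Athanasiades and Duncan \cite{AD} combine repelling weights with a smoothed Chebyshev scalarization and obtain stationarity and local tracking estimates. The strongest distribution guarantee for several objectives that we know is due to Jiang, Sattigeri and Chen \cite{JSC}. They match a prescribed distribution on the front, assuming that Chebyshev scalarization parametrizes it by a single smooth injective chart and that an accurate inner solver is available. Unlike our result, theirs includes a rate in the number of iterations and spends no points on the dominated region. Theorem~\ref{thm:main} needs no parametrization or reference point, allows disconnected fronts, and applies to weighted sums.

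Optimal separation and covering are known for global minimizers of hypersingular Riesz energies with an external field \cite{HSV}. There the points are confined to the set that is to be discretized. Here they are only individually optimal and move in all of $\Y$, and in the solid case they find a set of lower dimension by themselves.

\section{Conclusion and outlook}

We have shown that a purely distance-based penalty overcomes the restriction of weighted sums to supported solutions. For a small fixed range and many swarms, every equilibrium contains an exactly efficient, separated and almost uniform approximation of any given compact regular part of the front, with the optimal resolution $K^{-1/(p-1)}$. The safeguarded algorithm approaches the equilibria with two or more particles per swarm. The analysis also identifies the price of the mechanism: dominated swarms must fill the outcome set up to the depth of the dent, and kinks can leave holes of order $r$.

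Three questions remain open. The bound $r_0$ comes from a compactness argument and is not explicit. Theorem~\ref{thm:dynamics} gives no useful bound on the number of iterations, which would require more structure than continuity of $f$. Finally, we have not analyzed the scheme with finite $\alpha$ and without the acceptance test.

\end{document}
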